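# Maximum Model Change Is Nearly Minimax Optimal on Every Pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum Model Change (MMC) queries the example whose label would move a linear classifier the most. Cai et al. proposed it in search of a guarantee that margin-based sampling beats passive learning. We compare a version of MMC with all active learners. In this version the model is a posterior mean, and its change is measured relative to the posterior covariance. Consider any pool of $N$ points in any dimension, with noiseless labels or any known log-concave noise, such as logistic or probit noise. Suppose that some learner can use $m$ labels to confine every target to a region of relative volume radius $r$. We prove that MMC, with $O(m)$ labels, confines it to a region of radius $O(r\log N\log^2(2/r))$. The constants are universal, whereas the standard analysis of greedy sampling loses at least a factor of the dimension in the number of labels. We also bound the error in all norms simultaneously. On heavy-tailed pools, MMC improves on the passive rate by a power of the pool size.

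**Keywords:** Active Learning, Maximum Model Change, Minimax Optimality, Log-concavity.

## 1 Introduction

When labels are expensive and unlabeled examples are cheap, a learner should choose which examples to label. The best choice depends on all later choices and outcomes, so practical methods are greedy: they score the pool, label the best point, and retrain. One would like to know how much this loses on the pool at hand.

For linear classifiers, two scores are common. *Simple margin* [2] prefers points near the decision boundary. *Model change* [1,3] prefers points that would move the weight vector far. Cai et al. [1] connected the two for Support Vector Machines (SVMs), obtaining a rule that selects the longest vector inside the margin. They expected large changes to bring the model quickly to the optimal one. Their perceptron-type theorem bounds the number of requests on separable data, and they compare this bound with an upper bound for passive learning. This leaves open how accurate the final model is, and whether another strategy could do much better.

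In this paper, we show that a suitable form of their principle is nearly optimal among all strategies. The main idea is that a stalled greedy learner holds a lower bound. When no remaining label can change the model much, we contract the current posterior toward its mean by a polylogarithmic factor. No learner with the same budget can learn much about a target drawn from the contracted distribution.

Our contributions are the following.

- On every pool and for every target, MMC with $O(m)$ labels matches the best worst-case volume radius attainable with $m$ labels, up to logarithmic factors (Theorem 1). Neither factor depends otherwise on the dimension, the lengths of the examples, or the noise level.
- In dimension $d$, the same labels give the minimax error in every norm at once, up to $d^2$ and logarithms. The factor $d^2$ disappears if a small multiple of $d$ bits may remain undetermined (Theorem 2). It also disappears for most targets when labels are noiseless (Corollary 1).
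- Preferring long vectors pays. Under logistic noise on heavy-tailed pools, MMC is polynomially or even exponentially more accurate than passive learning (Proposition 1).

We make two changes to the rule of [1]. The model is a posterior mean rather than the SVM solution, and length is measured in the current covariance rather than the Euclidean norm. The original rule has no comparable guarantee (Section 5). Our results assume a correct noise model, and they concern recovery of the weight vector rather than classification error on the pool.

Section 2 reviews earlier work. Section 3 defines the algorithm, and Section 4 analyzes it. Section 5 relates it to margin-based rules, Section 6 compares it with passive learning, and Section 7 concludes.

## 2 Related Work

We first review guarantees for general strategies, and then work on linear classifiers and the tools that we borrow.

### 2.1 Active Learning

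1. **Greedy splitting.** Without noise, greedy version space reduction is competitive up to a factor logarithmic in the inverse prior mass [4,5]. Gonen et al. [6] make this efficient for halfspaces. The underlying argument compares $n$ greedy queries with $m$ optimal ones and leaves an excess mass $e^{-n/m}$. To reach mass $r^d$, it needs about $md\log(1/r)$ queries. Theorem 1 replaces this overhead by a constant, in exchange for logarithmic slack in $r$ and a worst-case benchmark.
2. **Competitive bounds with noise.** The guarantee of Chen et al. [7] for greedy information gain depends on a separability parameter, which vanishes for a continuous logistic model. Zhou et al. [8] learn logistic models with $d^2\,\mathrm{poly}(m)$ labels, up to logarithms, where $m$ is the optimum. They allow repeated labels and measure prediction error, so neither their result nor ours implies the other. Mussmann [9] bounds the approximation ratio of greedy selection in Bayesian linear regression.
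3. **Sequential design.** The volume of a confidence region is the classical criterion of D-optimal design. Greedy designs are asymptotically optimal in a fixed, regular model [11,12,14]. The two-stage method of [13] has finite-sample bounds under regularity conditions and after an initial sampling phase. Our bounds hold uniformly over pools and include the noiseless limit. Lemma 5 plays the role of the Kiefer–Wolfowitz equivalence theorem [10].

### 2.2 Active Learning for Linear Classifiers

1. **Margin-based sampling.** Tong and Koller [2] motivate their rules by the size of the version space, which is our criterion in the noiseless case. Guarantees for related algorithms use assumptions such as log-concave data [15] or a margin condition [16].
2. **Centers of the version space.** The center of mass is the Bayes point [17]. Cuts near it reduce volume by a constant factor [18], a fact used for active learning in [19].
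3. **Statistical tools.** Taking the square root of the likelihood to control Hellinger distances is due to [20]; see also [21]. Lemma 2 is a sequential form of that argument. Our confidence region follows the method of mixtures [22,23], and the two-point modulus in Theorem 2 follows [24].

## 3 Maximum Model Change for Linear Classifiers

We describe the model, the selection rule, and its cost. Throughout, logarithms are natural, $\delta\in(0,1/2]$, and $c,C$ denote positive universal constants that may change from line to line.

### 3.1 Training the Model

The target $w^*$ lies in a known compact convex set $K$ of dimension $d\ge1$. Let $\pi_0$ be the uniform probability measure on $K$. The set $K$ may lie in a proper affine subspace, which allows one to fix the scale of a noiseless classifier.

The pool $\mathcal U$ is an arbitrary list of $N\ge2$ vectors, with repeated vectors treated as distinct points. Each point has a single label:
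$$y_x=+1\ \text{ if }\ \xi_x\le (w^*)^{\mathrm T}x,\qquad y_x=-1\ \text{ otherwise}.$$
The variables $\xi_x$ are independent, with known log-concave laws that may depend on $x$. Such a law is either a point mass or has a log-concave density. The noiseless case is $\xi_x=0$.

Let $F_x$ be the distribution function of $\xi_x$, and write
$$p_w(+1|x)=F_x(w^{\mathrm T}x)=1-p_w(-1|x).$$
Both $F_x$ and $1-F_x$ are log-concave.

After $t$ labels, the *posterior* $\pi_t$ is the probability measure whose density with respect to $\pi_0$ is
$$f_t(w)\ \propto\ \prod_{i\le t}p_w(y_i|x_i)^{1/2}. \tag{1}$$
It is log-concave. The *model* is its mean $\mu_t$. Its covariance $\Sigma_t$ is invertible on the directions parallel to $K$. Without noise, $\pi_t$ is uniform on the version space.

We use two standard facts, together with the preservation of log-concavity under linear maps.

**(F1)** [25, Section 5] A real log-concave variable $Z$ with mean 0 and variance 1 has density at most 1, and satisfies $P(Z\ge0)\ge1/e$ and $P(|Z|>u)\le e^{1-u}$. Hence $P(Z\ge1/4)$ and $P(Z\le-1/4)$ both exceed $1/9$.

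**(F2)** [26] A log-concave probability density $f$ in dimension $d$ satisfies $\mathbb E_f\log f\ge\log\sup f-d$.

### 3.2 Model Change Computation

For a candidate $x$, put $z_y=\mathbb E_{\pi_t}\sqrt{p_w(y|x)}$. Let $\mu^y$ be the model retrained with $(x,y)$ added. The expected squared model change is
$$G_t(x)=\sum_{y=\pm1}\frac{z_y^2}{z_{+1}^2+z_{-1}^2}\,(\mu^y-\mu_t)^{\mathrm T}\Sigma_t^{-1}(\mu^y-\mu_t), \tag{2}$$
where a term with $z_y=0$ is omitted. The weights reduce to the label probabilities when the posterior is a point mass.

A cheaper score uses only the output and the length of $x$:
$$a=a_t(x)=\mu_t^{\mathrm T}x,\qquad s=s_t(x)=(x^{\mathrm T}\Sigma_tx)^{1/2}.$$
For $p,q\in[0,1]$, define
$$H^2(p,q)=1-\sqrt{pq}-\sqrt{(1-p)(1-q)},\qquad \Delta(p,q)=\frac{(p-q)^2}{(p+q)(2-p-q)},$$
with $\Delta(p,p)=0$. These are the squared Hellinger distance and half the triangular discrimination. Both increase as the interval between $p$ and $q$ grows. From $p+q\le(\sqrt p+\sqrt q)^2\le2(p+q)$ we get $H^2\le\Delta\le2H^2$. The *margin score* is
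$$M_t(x)=H^2\big(F_x(a-s/4),\,F_x(a+s/4)\big). \tag{3}$$

> **Algorithm 1.** MMC in the posterior metric
>
> **Input:** $K$, the pool $\mathcal U$, the noise laws, a budget $n$, and $\delta$.
>
> For $t=0,\dots,n-1$:
> 1. Score every unlabeled point by (2), or every unlabeled point by (3).
> 2. Stop if no unlabeled point has positive score.
> 3. Request the label of a point $x_{t+1}$ of largest score, and update (1).
>
> **Output:** the convex region $V=\bigcap_{t\le n}V_t$, where $V_t=\{w\in K:f_t(w)\ge\delta/2\}$. Any point of $V$ serves as the estimate.

After an early stop, all quantities are held constant and no terms are added to sums over requests.

The analysis uses two further quantities:
$$h_t(x)=\sum_y\operatorname{Var}_{\pi_t}\sqrt{p_w(y|x)}=1-\sum_yz_y^2,$$
$$T_t(x;\kappa)=\Delta\big(F_x(a-\kappa s/8),\,F_x(a+\kappa s/8)\big).$$

**Lemma 1.** *Both scores satisfy*
$$c\,T_t(x;1)\le\mathrm{score}_t(x)\le C\,h_t(x)\qquad\text{for all }x\in\mathcal U. \tag{4}$$

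*Proof.* Since $z_{+1}+z_{-1}\ge1$, the denominator in (2) lies in $[1/2,1]$. Also,
$$z_y(\mu^y-\mu_t)=\operatorname{Cov}_{\pi_t}\big(w,\sqrt{p_w(y|x)}\big).$$
The coordinates of $\Sigma_t^{-1/2}(w-\mu_t)$ are orthonormal in $L^2(\pi_t)$. Bessel's inequality therefore gives $G_t\le2h_t$.

For the lower bound we may assume $s>0$. Put $Z=(w^{\mathrm T}x-a)/s$, and write $\sqrt{p_w(y|x)}=\psi_y(Z)$, where $\psi_y$ is monotone. By Cauchy–Schwarz, $G_t(x)\ge\sum_y\operatorname{Cov}(Z,\psi_y(Z))^2$. If $Z'$ is an independent copy of $Z$, monotonicity and (F1) give
$$|\operatorname{Cov}(Z,\psi_y(Z))|=\tfrac12\mathbb E\big[|Z-Z'|\,|\psi_y(Z)-\psi_y(Z')|\big]\ge\frac{|\psi_y(1/4)-\psi_y(-1/4)|}{162}.$$
Thus $G_t\ge2M_t/162^2$. Finally, $2M_t(x)\ge T_t(x;2)\ge T_t(x;1)$. These inequalities prove (4) for both scores. ∎

Theorems 1 and 2 use only (4). A requested point has $h_t>0$, so both $z_y$ are positive and the update is well defined.

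### 3.3 Computational Complexity

Property (4) survives if the interval in (3) is replaced by any interval that contains $[a-s/8,a+s/8]$ and lies in $[a-s/4,a+s/4]$. It therefore suffices to use the endpoints $\hat a\pm3\hat s/16$, where $|\hat a-a|\le s/32$ and $|\hat s-s|\le s/6$.

By (F1), standardized log-concave variables have bounded fourth moments. Median-of-means estimates from $O(\log(N/\delta))$ independent posterior samples per round thus reach this accuracy for all points and rounds, except with probability $\delta$. Each round costs these samples and $O(N\log(N/\delta))$ inner products. Approximate log-concave sampling takes polynomial time under the usual oracle and rounding assumptions [25].

## 4 Theoretical Analysis

A *learner with budget $m$* knows $K$, the pool and the noise laws, and requests at most $m$ labels. It may be adaptive, randomized and computationally unbounded. We write $P_w$ for the law of its transcript, including its output, when the target is $w$.

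The relative volume radius of a set $A$ is $r(A)=\pi_0(A)^{1/d}$. Let $r^*(m)$ be the infimum of all $r$ for which some learner with budget $m$ outputs a set $A$ satisfying
$$P_w\big(w\in A\text{ and }r(A)\le r\big)\ge2/3\qquad\text{for every }w\in K.$$

### 4.1 Optimality in Volume

**Theorem 1. (Minimax property)** *There is a universal constant $C$ such that the following holds for every $K$, pool, family of log-concave noise laws, target $w^*\in K$, and $m\ge1$. If $n\ge C(m+\log(1/\delta))$, then with probability at least $1-\delta$,*
$$w^*\in V\qquad\text{and}\qquad r(V)\le C\,r^*(m)\,\log N\,\log^2\frac{2}{\delta\,r^*(m)}.$$

We prove this through four lemmas. They involve the random quantity
$$\Lambda=1+\frac1d\log\Big(\frac2\delta\max_{t\le n}\sup f_t\Big)>1.$$

The first lemma bounds the total change caused by the requests. It also bounds the uncertainty that remains about the points already labeled.

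**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which $w^*\in V$ and, for every $t\le n$,*
$$\sum_{i\le t}h_{i-1}(x_i)\le2d\Lambda,\qquad\sum_{i\le t}h_t(x_i)\le2d\Lambda. \tag{5}$$

*Proof.* Write $p_*=p_{w^*}$. When $x$ receives label $y$, the quantity $1/f_t(w^*)$ is multiplied by $z_y/\sqrt{p_*(y|x)}$. The conditional expectation of this factor is at most
$$\sum_yz_y\sqrt{p_*(y|x)}\le\sqrt{1-h_t(x)}\le e^{-h_t(x)/2}.$$
Hence $\exp\big(\frac12\sum_{i\le t}h_{i-1}(x_i)\big)/f_t(w^*)$ is a nonnegative supermartingale starting at 1.

Next, put $D_t(w)=\sum_{i\le t}H^2\big(p_w(1|x_i),p_*(1|x_i)\big)$. For fixed $w$, the process
$$e^{D_t(w)}\prod_{i\le t}\Big(\frac{p_w(y_i|x_i)}{p_*(y_i|x_i)}\Big)^{1/2}$$
is a supermartingale, because $(1-H^2)e^{H^2}\le1$. Its integral against $\pi_0$ is $\mathbb E_{\pi_t}e^{D_t}/f_t(w^*)$, which is again a nonnegative supermartingale starting at 1.

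By Ville's maximal inequality, with probability at least $1-\delta$ this integral and the first supermartingale never exceed $2/\delta$. On that event $f_t(w^*)\ge\delta/2$ for all $t$, so $w^*\in V$. Since $\log(2f_t(w^*)/\delta)\le d\Lambda$, the first bound in (5) follows. Jensen's inequality also gives $\mathbb E_{\pi_t}D_t\le d\Lambda$. The second bound then follows from
$$h_t(x)\le\sum_y\mathbb E_{\pi_t}\big(\sqrt{p_w(y|x)}-\sqrt{p_*(y|x)}\big)^2=2\,\mathbb E_{\pi_t}H^2\big(p_w(1|x),p_*(1|x)\big).\qquad∎$$

The second lemma transfers bounds from the posterior to the whole region $V_t$.

**Lemma 3.** *For every $t\le n$, we have $\mu_t\in V_t$, and:*

*(a) $r(V_t)\le e\Lambda\,(\sup f_t)^{-1/d}$.*

*(b) $|(v-\mu_t)^{\mathrm T}x|\le12\,d\Lambda\,s_t(x)$ for all $v\in V_t$ and all $x$.*

*(c) Suppose a ball of radius $\rho$, in any norm, has $\pi_t$-measure at least $\beta>0$. Then for $0<k\le d$, the set $V_t$ is covered by at most $e^k/\beta$ balls of radius $6\rho d\Lambda/k$.*

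*Proof.* By Jensen's inequality, $\log f_t(\mu_t)\ge\mathbb E_{\pi_t}\log f_t\ge0$. Thus $\mu_t\in V_t$. For $w\in K$, $v\in V_t$ and $0<\theta<1$, log-concavity gives
$$f_t\big((1-\theta)w+\theta v\big)\ge f_t(w)\,e^{-\theta d\Lambda}. \tag{6}$$
Fix $w$, take $\theta=1/\Lambda$, and integrate over $v\in V_t$. This gives $1\ge\Lambda^{-d}\pi_0(V_t)f_t(w)e^{-d}$, which proves (a).

Now fix $v$ and integrate (6) over $w\in A\subseteq K$. For $\theta\le1/2$ we have $(1-\theta)^d\ge e^{-2\theta d}$, so
$$\pi_t\big((1-\theta)A+\theta v\big)\ge e^{-3\theta d\Lambda}\pi_t(A). \tag{7}$$

For (b), take $\theta=1/(3d\Lambda)$ and $A=\{w\in K:|(w-\mu_t)^{\mathrm T}x|\le2s\}$. Chebyshev's inequality gives $\pi_t(A)\ge3/4$. By (7), the set $(1-\theta)A+\theta v$ has measure at least $3/(4e)>1/4$, so it meets $A$. Hence $\theta|(v-\mu_t)^{\mathrm T}x|\le4s$.

For (c), let $A$ be the intersection of the ball with $K$, and take $\theta=k/(3d\Lambda)$. If points $v_j\in V_t$ have pairwise distances greater than $2\rho/\theta$, the sets $(1-\theta)A+\theta v_j$ are disjoint. By (7), there are at most $e^k/\beta$ such points. A maximal family gives the cover. ∎

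The third lemma shows that contraction reduces the information in the labels at least linearly. Part (b) is needed because a competing learner may request the same points that MMC has already used.

**Lemma 4.** *Let $0<\kappa\le1/8$.*

*(a) If $T_t(x;1)\le1/16$, then $T_t(x;\kappa)\le16\kappa\,T_t(x;1)$.*

*(b) The labeled points satisfy $\sum_{i\le t}T_t(x_i;\kappa)\le C\kappa\big(d+\sum_{i\le t}T_t(x_i;1)\big)$.*

*Proof.* For a given $x$, write $F=F_x$, $\ell=s/8$, and
$$P=F(a+\ell)-F(a-\ell),\qquad b=\min\{F(a-\ell),\,1-F(a+\ell)\}.$$
If $P=0$, then $T_t(x;\kappa)=0$, so assume $P>0$. In the denominator of $T_t(x;1)$, the smaller factor is $2b+P$, the larger lies in $[1,2]$, and their product is at most 1. Therefore
$$\max\Big\{P^2,\ \frac{P^2}{2(2b+P)}\Big\}\le T_t(x;1)\le\frac{P^2}{2b+P}\le P. \tag{8}$$
Let $P'$ and $b'\ge b$ be the corresponding quantities for the interval $[a-\kappa\ell,a+\kappa\ell]$. They bound $T_t(x;\kappa)$ in the same way.

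(a) By (8), $0<P\le1/4$, so the noise has a density $g$. Let $|u-a|\le\ell/2$, and suppose $F(u)\le1/2$. For $v\in[u,u+\ell/2]$,
$$1-F(v)\ge1-F(u)-P\ge(1-F(u))/2.$$
The ratio $g/(1-F)$ is nondecreasing, because $1-F$ is log-concave. Hence $g(v)\ge g(u)/2$, and integration gives $g(u)\le4P/\ell$. If $F(u)>1/2$, the same argument applies to the left of $u$, using the log-concavity of $F$.

It follows that $P'\le8\kappa P$. Since $8\kappa\le1$,
$$T_t(x;\kappa)\le\frac{(8\kappa P)^2}{2b+8\kappa P}\le8\kappa\,\frac{P^2}{2b+P}\le16\kappa\,T_t(x;1).$$

(b) Define the Jensen gap of the $i$th loss by
$$J_i=\mathbb E_{\pi_t}\big[-\log p_w(y_i|x_i)\big]+\log p_{\mu_t}(y_i|x_i)\ge0.$$
By (1) and (F2),
$$\sum_{i\le t}J_i=2\big(\log f_t(\mu_t)-\mathbb E_{\pi_t}\log f_t\big)\le2d. \tag{9}$$
It suffices to show $T_t(x_i;\kappa)\le C\kappa\big(J_i+T_t(x_i;1)\big)$ for each $i$. By (a) we may assume $T_t(x_i;1)>1/16$, and then $P>1/16$ by (8). We treat $y_i=+1$. The other label is symmetric.

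Under $\pi_t$, we have $F(w^{\mathrm T}x_i)>0$ almost surely. By (F1), $w^{\mathrm T}x_i\le a-2\ell$ with positive probability, so $F(a-2\ell)>0$. For a point mass this would force $P=0$. Hence the noise has a density $g$.

The loss $\varphi=-\log F$ is convex, nonnegative, and finite on $[a-2\ell,\infty)$. Subtracting a supporting line at $a$ leaves a nonnegative function that increases away from $a$. Applying (F1) on both sides gives
$$9J_i\ge\varphi(a-2\ell)+\varphi(a+2\ell)-2\varphi(a)\ge\int_\ell^{2\ell}\big[\varphi'(a+v)-\varphi'(a-v)\big]\,dv.$$
The integral of $\varphi'(a+v)$ is at least $-\varphi(a+\ell)\ge-\log16$, since $F(a+\ell)\ge P$. For almost every $u\in[a-\ell,a+\ell]$ and $v\in[\ell,2\ell]$, convexity gives
$$-\varphi'(a-v)\ge-\varphi'(u)=g(u)/F(u)\ge g(u).$$
Thus $\ell g(u)\le9J_i+\log16$, and
$$T_t(x_i;\kappa)\le P'\le2\kappa(9J_i+\log16)\le C\kappa\big(J_i+T_t(x_i;1)\big).$$
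Summing over $i$ and using (9) proves (b). ∎

The fourth lemma turns a round of small model change into a lower bound for all learners. In it, the history of MMC is fixed, and the competing learner runs in a separate experiment.

**Lemma 5.** *There are universal constants $C_1$ and $C_2\ge8$ with the following property. Suppose that $\mathcal E$ occurs and $n\ge C_1d\Lambda$. Then there is a time $t\le n$ such that (a)–(c) hold for every $0<k\le d$, where*
$$\kappa=\frac{k}{C_2d\Lambda},\qquad W=\{w\in K:\ |(w-\mu_t)^{\mathrm T}x|\le\kappa s_t(x)/8\text{ for all }x\in\mathcal U\}.$$

*(a) Every set $S$ of at most $n$ pool points satisfies $\sum_{x\in S}T_t(x;\kappa)\le k$.*

*(b) For every learner with budget $n$, there is a law $Q$ on transcripts such that $\mathbb E_Q(dP_w/dQ)^2\le e^k$ for all $w\in W$.*

*(c) Let $\mathcal A$ be a family of sets. Suppose some learner with budget $n$ outputs a set $A$ with $P_w(w\in A\text{ and }A\in\mathcal A)\ge2/3$ for every $w\in V_t$. Put*
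$$\lambda=\frac{\kappa}{8\log(4eN)},\qquad\Phi(w)=\mu_t+\lambda(w-\mu_t).$$
*Then some $A\in\mathcal A$ satisfies $\pi_t(\Phi^{-1}A)\ge e^{-k}/5$.*

*Proof.* If MMC stops early, let $t$ be its stopping time. Otherwise, (5) gives a time $t<n$ with $h_t(x_{t+1})\le2d\Lambda/n$. In both cases, (4) and the greedy choice show that every point unlabeled at time $t$ satisfies
$$T_t(x;1)\le Cd\Lambda/n.$$
For large $C_1$, this is at most $1/16$.

(a) By Lemma 4(a), the unlabeled points of $S$ contribute at most $C\kappa d\Lambda$. By Lemma 4(b), (4), and the second bound in (5), all labeled points together contribute at most $C\kappa d\Lambda$. Choose $C_2$ accordingly.

(b) Let $Q$ be the law of the transcript when labels are independent and $x$ is labeled $+1$ with probability
$$q_x=\tfrac12\big[F_x(a-\kappa s/8)+F_x(a+\kappa s/8)\big].$$
For $w\in W$, the number $p_w(1|x)$ lies between the two values being averaged. Hence
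$$\frac{(p_w(1|x)-q_x)^2}{q_x(1-q_x)}\le T_t(x;\kappa).$$
If $q_x\in\{0,1\}$, the two label laws coincide and the left side is read as zero.

Under $Q$, requesting $x$ therefore multiplies the squared likelihood ratio by a factor of conditional mean at most $e^{T_t(x;\kappa)}$. So the squared ratio, divided by the product of these bounds over the requested points, is a supermartingale. By (a), that product is at most $e^k$ on every path.

(c) Let $\Gamma$ be the set of $w\in V_t$ such that $|(w-\mu_t)^{\mathrm T}x|\le s_t(x)\log(4eN)$ for all $x\in\mathcal U$. We have $\pi_t(K\setminus V_t)\le\delta/2\le1/4$. Together with (F1) and a union bound, this gives $\pi_t(\Gamma)\ge1/2$. Moreover $\Phi(\Gamma)\subseteq W\cap V_t$, since $V_t$ is convex and contains $\mu_t$.

For $w\in\Gamma$, part (b) and Cauchy–Schwarz give
$$Q\big(\Phi(w)\in A\text{ and }A\in\mathcal A\big)\ge\tfrac49e^{-k}.$$
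Integrating over $w\sim\pi_t$ gives $\mathbb E_Q\big[\pi_t(\Phi^{-1}A)\mathbf 1\{A\in\mathcal A\}\big]\ge\frac29e^{-k}$, which proves (c). ∎

*Proof of Theorem 1.* Write $r^*=r^*(m)$. For a learner with budget $m$, any event has probability at most $2^m$ times its probability when the labels are fair coin flips. Averaging the success probability over $w\sim\pi_0$ gives $2/3\le2^m(r^*)^d$. In particular,
$$(r^*)^d\ge2^{-m-1}. \tag{10}$$
Work on the event $\mathcal E$, where $w^*\in V$. If $m<d$, then $r^*\ge1/2$ and the radius bound is trivial. Assume $m\ge d$, and put
$$\Lambda_0=\log(e/r^*)+d^{-1}\log(2/\delta).$$
By (10), $d\Lambda_0\le C(m+\log(1/\delta))$. So the hypothesis ensures $n\ge\max\{m,C_1d\Lambda_0\}$.

Suppose first that $\Lambda\ge\Lambda_0$. Apply Lemma 3(a) at a time that maximizes $\sup f_t$. Since $ue^{-u}$ decreases for $u\ge1$,
$$r(V)\le e^2\Lambda e^{-\Lambda}(2/\delta)^{1/d}\le e\Lambda_0r^*.$$

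Suppose instead that $\Lambda<\Lambda_0$. Apply Lemma 5(c) with $k=d$ and $\mathcal A=\{A:r(A)\le2r^*\}$. The map $\Phi$ sends $K$ into $K$ and scales volume by $\lambda^d$, so
$$e^{-d}/5\le(\sup f_t)\,(2r^*/\lambda)^d.$$
Lemma 3(a) now gives
$$r(V)\le r(V_t)\le C\Lambda r^*/\lambda\le C\Lambda_0^2\,r^*\log N.$$
In both cases the theorem follows from $\Lambda_0\le2\log(2/(\delta r^*))$. ∎

### 4.2 Optimality in Every Norm

Fix a norm. Let $\varepsilon^*(n)$ be the infimum of all $\varepsilon$ for which some learner with budget $n$ achieves $P_w(\|\hat w-w\|\le\varepsilon)\ge2/3$ for every $w\in K$. It is positive by (10). Let $\omega(n)$ be the supremum of $\|w-w'\|$ over pairs in $K$ such that
$$\sum_{x\in S}H^2\big(p_w(1|x),p_{w'}(1|x)\big)\le1\quad\text{for every set }S\text{ of at most }n\text{ pool points}.$$
The competing learner may be designed for the chosen norm, while MMC does not know it.

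**Theorem 2. (All norms)** *Suppose that all noise laws have densities bounded by 1, or that labels are noiseless and $|(w^*)^{\mathrm T}x|\ge1$ on the pool. Let $R\ge2$ bound $|(w-w')^{\mathrm T}x|$ for $w,w'\in K$ and $x\in\mathcal U$, and put $L=\log(NR/\delta)$. If $n\ge CdL$, then with probability at least $1-2\delta$ we have $w^*\in V$ and, for all norms simultaneously:*

*(a) for every $1\le k\le d$, the region $V$ is covered by at most $5e^{2k}$ balls of radius $C(d/k)^2L^3\varepsilon^*(n)$;*

*(b) $\operatorname{diam}V\le Cd^2L^2\min\{\varepsilon^*(n),\omega(n)\}$.*

*Proof.* We first bound $\Lambda$. By a union bound, with probability at least $1-\delta$ every pool label satisfies $p_{w^*}(y_x|x)\ge\delta/N$. Put $\eta=\delta/(2NR)$ and $B=w^*+\eta(K-w^*)$. Under either hypothesis, $p_w(y_x|x)\ge\delta/(2N)$ for all $w\in B$ and $x\in\mathcal U$.

Let $\mathcal L\le1$ denote the product in (1), and put $1/\theta=N\log(2N/\delta)$. Then $\mathcal L\ge e^{-1/\theta}$ on $B$. For any $w\in K$, log-concavity gives $\mathcal L\ge\mathcal L(w)/e$ on $(1-\theta)w+\theta B$. This set has $\pi_0$-measure $(\theta\eta)^d$. Therefore $\sup f_t\le e(\theta\eta)^{-d}$ for all $t$, and $\Lambda\le CL$. If $\mathcal E$ also occurs, Lemma 5 supplies a time $t$.

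(a) Apply Lemma 5(c) to the family of balls of radius $2\varepsilon^*(n)$. It gives a ball of radius $2\varepsilon^*(n)/\lambda$ whose $\pi_t$-measure is at least $e^{-k}/5$. Now apply Lemma 3(c).

(b) Take $k=1/10$ in Lemma 5. For $v\in V_t$, Lemma 3(b) shows that $W$ contains both $\mu_t$ and
$$w'=\mu_t+\frac{\kappa}{96d\Lambda}(v-\mu_t).$$
Lemma 5(a) and $H^2\le\Delta$ give $\|w'-\mu_t\|\le\omega(n)$.

By Lemma 5(b), each of $P_{w'}$ and $P_{\mu_t}$ is within total variation distance $\frac12\sqrt{e^{1/10}-1}<1/6$ of $Q$. So no learner can give disjoint sets of answers for these two targets with probability $2/3$ each. Hence $\|w'-\mu_t\|\le2\varepsilon^*(n)$. Since $\|v-\mu_t\|\le Cd^2\Lambda^2\|w'-\mu_t\|$, part (b) follows. ∎

For noiseless labels, call a set of all models in $K$ that give the pool the same labeling a *cell*. Let $D$ be the largest diameter of a cell in the chosen norm. Even with all $N$ labels, no learner can guarantee error below $D/2$.

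**Corollary 1.** *Let labels be noiseless and $w^*\sim\pi_0$. Run Algorithm 1 with score (3) until it stops. With probability at least $1-2\delta$, it requests at most $9(d\log(N+1)+\log(1/\delta))$ labels, and its final model $\mu$ satisfies, in every norm,*
$$\|\mu-w^*\|\le4D\log(eN/\delta).$$

*Proof.* At most $(N+1)^d$ cells have positive measure. So, with probability at least $1-\delta$, the cell of $w^*$ has measure at least $\delta(N+1)^{-d}$. By (F1), if $M_t(x)>0$ then each label of $x$ has posterior probability above $1/9$. Every request therefore multiplies the measure of the version space by at most $8/9$. This gives the label bound.

At termination, $M_t$ vanishes on the whole pool, including the labeled points. Given the history, $w^*$ has law $\pi_t$. By (F1), with probability at least $1-\delta$ we have $|(w^*-\mu)^{\mathrm T}x|\le s_t(x)\log(eN/\delta)$ for all $x\in\mathcal U$. Then $\mu$ and $\mu+(w^*-\mu)/(4\log(eN/\delta))$ lie in the same cell. ∎

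The logarithmic slack in Theorem 1 has different costs in different regimes. If $r^*(m)$ decays as $e^{-\Theta(m/d)}$, the slack amounts to a constant factor in labels once $m\ge Cd\log\log(2N/\delta)$. If $r^*(m)$ decays as $m^{-1/2}$, it amounts to a polylogarithmic factor. The algorithm does not need to know which regime applies.

## 5 Linkage between MMC and Margin-Based Rules

Without noise, $M_t(x)$ is the indicator of $-s/4\le a<s/4$. The algorithm then requests any point in a margin whose width is set by the current uncertainty.

For logistic noise, $F(u)=\sigma(u)=e^{u/2}/(2\cosh(u/2))$. Substitution in (3) gives
$$(1-M_t(x))^{-2}=\frac{\cosh a+\cosh(s/4)}{\cosh a+1}=1+\frac{\sinh^2(s/8)}{\cosh^2(a/2)}.$$
The selection rule is therefore
$$x_{t+1}=\arg\max_x\ \frac{\sinh\big(\sqrt{x^{\mathrm T}\Sigma_tx}\,/8\big)}{\cosh(\mu_t^{\mathrm T}x/2)}. \tag{11}$$
Among points of equal length $s$, this is simple margin. Among points of equal output $|a|$, it selects the longest, as in [1]. For small $s$, the ratio is approximately $\frac14s\sqrt{\sigma'(a)}$. This is a constant times the root mean square length of the loss gradient in the metric $\Sigma_t$.

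Neither earlier rule has a guarantee like Theorem 2. The rule of [1] maximizes $\|x\|_2$ subject to $|w^{\mathrm T}x|<\gamma$. Take logistic noise, $K=[-1,1]^2$, and a pool with $n$ copies each of $(\gamma/2,0)$ and $(0,\gamma/4)$. Every point is inside the margin of every model in $K$. Run with such models, the rule labels only points of the first kind and learns nothing about $w_2^*$. Yet $\varepsilon^*(n)=O_\gamma(n^{-1/2})$ in the Euclidean norm. If we add $n$ copies of the zero vector, simple margin can spend its whole budget on fair coin flips.

## 6 Comparison with Passive Learning

Random sampling is one of the learners covered by Theorems 1 and 2. So MMC is never worse than its worst-case accuracy by more than the stated factors. The next result shows that MMC can be much better, even under logistic noise. In this section, constants may depend on $d$ and $\alpha$.

**Proposition 1.** *Let $K=\{(1,v):v\in\mathbb R^d,\ \|v\|_2\le1\}$, with logistic noise. Draw the pool independently from the spherically symmetric law on $\mathbb R^{d+1}$ with $P(\|x\|_2>\rho)=\rho^{-\alpha}$ for $\rho\ge1$, where $\alpha>2$. If $C\log(N/\delta)\le n\le cN$, then with probability at least $1-4\delta$ we have $w^*\in V$, and every $\hat w\in V$ satisfies*
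$$\|\hat w-w^*\|_2\le C\,\frac{\log^2(N/\delta)}{\sqrt n}\Big(\frac nN\Big)^{1/(1+\alpha)}.$$
*Any learner that labels $n$ randomly chosen points has, for some target, error at least $c/\sqrt n$ with probability at least $1/3$.*

*Proof.* With probability at least $1-\delta$, Theorem 2 applies with $R=2(N/\delta)^{1/\alpha}$. It remains to bound $\omega(n)$. For $\rho\ge1$, $w\in K$, and a unit vector $u$ parallel to $K$, let
$$A(w,u)=\{x:\ \rho\le\|x\|_2\le2\rho,\ \ |w^{\mathrm T}x|\le1,\ \ |u^{\mathrm T}x|\ge\rho/6\}.$$
The angle between $u$ and the line through $w$ is at least $\pi/4$. Let $u_\perp$ be the normalized component of $u$ orthogonal to $w$. A point with norm in $[\rho,2\rho]$ belongs to $A(w,u)$ if its direction has component at most $1/(4\rho)$ along $w$ and at least $1/2$ along $u_\perp$, both in absolute value. Hence $P(A(w,u))\ge c_0\rho^{-1-\alpha}$ for some $c_0>0$.

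Choose $\rho=(c_0N/(2n))^{1/(1+\alpha)}$, which is at least 1 when $n\le cN$. Each set $A(w,u)$ then contains at least $2n$ pool points in expectation. The family has VC dimension bounded in terms of $d$. By the relative deviation inequality [27], with probability at least $1-\delta$ every member with expected count at least $C\log(N/\delta)$ contains at least half that count. Thus each $A(w,u)$ contains at least $n$ pool points.

Let $w'=w+bu\in K$ with $b>0$. Each $x\in A(w,u)$ satisfies
$$H^2\big(\sigma(w^{\mathrm T}x),\sigma(w'^{\mathrm T}x)\big)\ge c\min\{1,b^2\rho^2\}.$$
Summing over $n$ such points gives $\omega(n)\le C/(\rho\sqrt n)$. Theorem 2(b) proves the upper bound.

For passive learning, consider the joint law of the pool and the $n$ labels under targets $w$ and $w'$. Their Kullback–Leibler divergence is at most
$$\tfrac n8\,\mathbb E\big((w-w')^{\mathrm T}x\big)^2\le Cn\|w-w'\|_2^2,$$
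because $\alpha>2$. For $\|w-w'\|_2=2c/\sqrt n$ with $c$ small, Pinsker's inequality bounds the total variation distance by $1/3$. The two failure probabilities then sum to at least $2/3$. ∎

At fixed confidence, with a pool of size $N=e^{cn}$ for small $c$, the error of MMC is exponentially small in $n$. The passive error remains at least of order $n^{-1/2}$.

## 7 Conclusions

Cai et al. expected that labeling the examples which change the model most would bring it quickly to the optimal model. We have shown that this holds on every pool when the model is a posterior mean and change is measured in the posterior metric. With a constant factor more labels, the greedy rule matches the minimax volume radius up to logarithms. It also nearly matches the minimax error in every norm when the dimension is fixed.

We do not know the best powers of the logarithms, or the best power of $d$ in Theorem 2(b). It is also open whether similar guarantees hold when the noise law is unknown, or when the SVM solution replaces the posterior mean.
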